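\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\bC}{\mathbb C}
\newcommand{\E}{\mathbb E}

\begin{document}
\title[Effective support for $p>2$]{Dirac combs, effective support, and the sharp uncertainty exponent for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f:\Z_N^d\to\bC$ be a Dirac comb of complexity $\gamma$, that is, a signal with $\gamma$ distinct nonzero values. Let $\Sigma$ be the support of $\widehat f$, and let $A_1$ be the level set of largest $\ell^p$ mass. Garza, Gurevich, Iosevich, Mayeli, Nguyen and Shaffer proved that $|A_1|\cdot|\Sigma|\ge N^d/\gamma$ for $p=1,2$. We show that for $2<p<\infty$, uniformly in $N$,
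$$|A_1|\cdot|\Sigma|^{\theta+\epsilon}\ge c(p,d,\gamma,\epsilon)N^d,\qquad \theta=\min\Big\{\frac p2,\ \frac{d(p-1)}{p+d-2}\Big\}.$$
Examples whose complexity depends only on $p$ and $d$ show that $\theta$ cannot be lowered. In dimension one $\theta=1$, but the original inequality still fails. For each fixed bound $\gamma\ge2$ on the complexity, the loss has maximal order $\exp\big((\log|\Sigma|)^{\frac{p-2}{p-1}+o(1)}\big)$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider a nonzero signal $f:\Z_N^d\to\bC$, and write $\Sigma$ for the support of its Fourier transform
$$\widehat f(m)=N^{-d}\sum_{x\in\Z_N^d}\chi(-x\cdot m)f(x),\qquad \chi(t)=e^{2\pi it/N}.$$
The uncertainty principle of Matolcsi--Sz\H{u}cs \cite{MS} and Donoho--Stark \cite{DS} states that $|\operatorname{supp}f|\cdot|\Sigma|\ge N^d$. Garza, Gurevich, Iosevich, Mayeli, Nguyen and Shaffer \cite{G} observed that if $f$ has only $\gamma$ nonzero values, then the support can be replaced by a single level set. Their \emph{$p$-effective support} $A_1$ is the level set contributing most to $\sum_x|f(x)|^p$, and they proved that
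\begin{equation}\label{old}
|A_1|\cdot|\Sigma|\ge \frac{N^d}{\gamma}
\end{equation}
for $p=1$ and $p=2$ \cite[Theorem 3.7, Corollary 3.10]{G}.

The effective support can only become smaller as $p$ grows, so one would like to take $p$ large. For $p>2$, however, the argument of \cite{G} gives only
\begin{equation}\label{trivial}
|A_1|\cdot|\Sigma|^{p/2}\ge \frac{N^d}{\gamma}.
\end{equation}
The same threshold is familiar for general signals. Uncertainty principles for $L^p$ concentration hold when $1\le p\le2$ (Smith \cite{Sm}, Ayoush \cite{Ay}). Ayoush showed that the version with concentration on both sides fails for $p>2$. His example has full Fourier support, so it says nothing about \eqref{old}. The norm inequality \eqref{nik} behind \eqref{trivial} is sharp in every dimension, by Bourgain's $\Lambda(p)$ theorem \cite{Bo}; see also \cite{BDI}. Iosevich, Li and Yu \cite{ILY} improve it under a hypothesis on the Fourier ratio.

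In this paper we determine how far \eqref{old} extends to $p>2$ when $\gamma$ is bounded and $N$ is arbitrary. The answer depends on the dimension. The correct power of $|\Sigma|$ is
\begin{equation}\label{theta}
\theta=\min\Big\{\frac p2,\frac{d(p-1)}{p+d-2}\Big\}=
\begin{cases}p/2,& 2<p\le d,\\[2pt] \dfrac{d(p-1)}{p+d-2},& p>\max\{2,d\}.\end{cases}
\end{equation}
Thus the exponent in \eqref{trivial} can be improved exactly when $p>d$. For $d=1$, inequality \eqref{old} survives for every finite $p$ up to a subpolynomial loss. We determine the logarithm of the worst loss to within a factor of order $\log\log|\Sigma|$.

\section{Notations and Preliminaries}

We write $\mu$ for the uniform probability measure and $\|\cdot\|_p$ for the norm in $L^p(\mu)$, and we put $p'=p/(p-1)$. The \emph{spectrum} of a signal is the support of its Fourier transform. The letter $\ell$ denotes a prime, $\varphi$ is Euler's function, and $\omega(n)$ is the number of primes dividing $n$. Throughout, $2<p<\infty$.

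\begin{definition}[\cite{G}]
A \emph{Dirac comb of complexity $\gamma$} is a signal $f=\sum_{i=1}^\gamma a_i1_{A_i}$, where the $a_i$ are distinct nonzero complex numbers and the $A_i$ are disjoint nonempty sets. Order the terms so that $|a_1|^p|A_1|$ is largest. Then $a_1$, $A_1$ and $|a_1|^p|A_1|$ are the \emph{$p$-effective weight, support and mass} of $f$.
\end{definition}

The parameters $\delta,M$ of \cite{G} and the rule for breaking ties play no role here. The definition gives
\begin{equation}\label{pigeon}
\|f\|_p^p\le\gamma\|1_{A_1}f\|_p^p\le\gamma\,\mu(A_1)\|f\|_\infty^p .
\end{equation}
By Cauchy--Schwarz and Plancherel, every signal with spectrum $\Sigma$ satisfies
\begin{equation}\label{nik}
\|f\|_\infty^p\le|\Sigma|^{p/2}\|f\|_2^p\le|\Sigma|^{p/2}\|f\|_p^p .
\end{equation}
These two inequalities imply \eqref{trivial}.

Call a set of frequencies \emph{invariant} if it is closed under multiplication by the units of $\Z_N$. A frequency of order $n$ has an orbit of size $\varphi(n)$. It is classical that an integer signal has invariant spectrum; see \cite{LV} for applications to recovery. We need the following variant of this fact.

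\begin{lemma}\label{galois}
The spectrum $\Sigma$ of a Dirac comb of complexity $\gamma$ lies in an invariant set $\Sigma^*$ with $|\Sigma^*|\le\gamma|\Sigma|$.
\end{lemma}
\begin{proof}
For each unit $u$, choose a field automorphism $\tau_u$ of $\bC$ with $\tau_u(\chi(1))=\chi(u)$. Then $\widehat{\tau_u\circ f}(um)=\tau_u(\widehat f(m))$, so $\tau_u\circ f$ has spectrum $u\Sigma$. These signals lie in the span of $1_{A_1},\dots,1_{A_\gamma}$, so at most $\gamma$ of them span the rest. Hence $\bigcup_u u\Sigma$ is a union of at most $\gamma$ dilates of $\Sigma$.
\end{proof}

The next estimate is \cite[(3.2)]{ILY} in our normalization.

\begin{lemma}[\cite{ILY}]\label{kernel}
Let $K_\Omega(x)=\sum_{m\in\Omega}\chi(x\cdot m)$. If $g$ has spectrum in $\Omega$, then
$\|g\|_\infty^p\le\|K_\Omega\|_1^{p-2}\,|\Omega|\,\|g\|_p^p$.
\end{lemma}
\begin{proof}
We have $g=K_\Omega*g$, while $\|K_\Omega\|_{p'}\le\|K_\Omega\|_1^{1-2/p}\|K_\Omega\|_2^{2/p}$ and $\|K_\Omega\|_2^2=|\Omega|$.
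\end{proof}

\section{Main Results}

In the statements below, $A_1$ is the $p$-effective support of $f$, $\Sigma$ is its spectrum, and $\theta$ is given by \eqref{theta}.

\begin{theorem}[Uncertainty Principle for $p>2$]\label{main}
Let $2<p<\infty$, $d,\gamma\ge1$ and $\epsilon>0$. There is $C=C(p,d,\gamma,\epsilon)$ such that for every $N$ and every nonzero Dirac comb $f$ on $\Z_N^d$ of complexity at most $\gamma$,
\begin{equation}\label{mainnik}
\|f\|_\infty^p\le C|\Sigma|^{\theta+\epsilon}\|f\|_p^p .
\end{equation}
Consequently $|A_1|\cdot|\Sigma|^{\theta+\epsilon}\ge N^d/(C\gamma)$.
\end{theorem}

\begin{theorem}[Sharpness of the Exponent]\label{sharp}
Let $2<p<\infty$ and $d\ge1$. There are $\gamma_0$ and $C$, depending only on $p$ and $d$, and Dirac combs on $\Z_N^d$ of complexity at most $\gamma_0$, along a sequence of moduli $N$, such that $|\Sigma|\to\infty$ and
$$|A_1|\cdot|\Sigma|^{\theta}\le CN^d .$$
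If $p>d$, one can take $\gamma_0=d$.
\end{theorem}

For $d\ge2$ we have $\theta>1$, so \eqref{old} fails by a power of $|\Sigma|$ for every $p>2$. Our next result describes the failure when $d=1$.

\begin{theorem}[The Loss in Dimension One]\label{cyclic}
Let $2<p<\infty$. There are $C_p,c_p>0$ with the following properties.
\begin{enumerate}
\item For every $N$, every nonzero Dirac comb on $\Z_N$ of complexity at most $\gamma$ satisfies
$$|A_1|\cdot|\Sigma|\ge c(p,\gamma)\,N\exp\Big(-C_p(\log|\Sigma|)^{\frac{p-2}{p-1}}\Big),$$
where $c(p,\gamma)>0$.
\item Along a sequence of moduli $N$, there are integer-valued Dirac combs on $\Z_N$ of complexity $2$ with $|\Sigma|\to\infty$ and
$$|A_1|\cdot|\Sigma|\le N\exp\bigg(-c_p\frac{(\log|\Sigma|)^{\frac{p-2}{p-1}}}{\log\log|\Sigma|}\bigg).$$
\end{enumerate}
\end{theorem}

\begin{remark}
Complexity $2$ is the least possible in part (2), since for $\gamma=1$ the classical principle applies. We do not know whether the factor $\log\log|\Sigma|$ is needed. Nor do we determine the best exponent in Theorem \ref{main} for each individual $\gamma<\gamma_0$.
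\end{remark}

\begin{remark}
The restriction version of \eqref{old}, \cite[Theorem 3.9]{G}, does not cover $p>2$. Testing a $(p,q)$-restriction estimate with $q\ge p$ on one character gives $C_{p,q}\ge N^{d(1-2/p)}$, so no uniform constant exists.
\end{remark}

\subsection{Signal Recovery without Separation of Values}
The recovery theorems of \cite{G} assume that the values of the signal are $\delta$-separated. Without that assumption, Theorem \ref{main} bounds the ambiguity caused by lost frequencies.

\begin{corollary}\label{rec}
Let $2<p<\infty$ and $\epsilon>0$. Let $f,g$ be Dirac combs on $\Z_N^d$ of complexity at most $\gamma$ with the same $p$-effective mass $|a_1|^p|A_1|$. If $\widehat f=\widehat g$ outside $S$, then
$$\|f-g\|_\infty\le C(p,d,\gamma,\epsilon)\,|a_1|\bigg(\frac{|A_1|\cdot|S|^{\theta+\epsilon}}{N^d}\bigg)^{1/p}.$$
For $\gamma\ge\gamma_0$, the number $\theta$ cannot be lowered.
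\end{corollary}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{main}}
Take $\Sigma^*$ from Lemma \ref{galois} and put $K=|\Sigma^*|$. Let $D$ be the largest value of $\omega(n)$ among the orders $n$ of elements of $\Sigma^*$. Each such order satisfies $\omega(n)!\le\varphi(n)\le K$ and $n\le2^{\omega(n)}\varphi(n)\le2^DK$.

Write $X\lessapprox Y$ if $X\le C(p,d,\gamma,\epsilon)K^\epsilon Y$ for every $\epsilon>0$. Since $D!\le K$, we have $B^D\lessapprox1$ for every constant $B$.

\medskip\noindent\emph{Step 1: frequencies of one order.}
Let $g$ have spectrum in an invariant set $\Omega$ whose elements all have order $n$. We claim that
\begin{equation}\label{oneorder}
\|g\|_\infty^p\le4^{p\omega(n)}|\Omega|^\theta\|g\|_p^p .
\end{equation}
An orbit is the set of generators of a cyclic group of order $n$. By inclusion--exclusion, its indicator is a signed sum of $2^{\omega(n)}$ indicators of subgroups. Every subgroup $H$ has $\|K_H\|_1=1$. Hence
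$$\|K_\Omega\|_1\le2^{\omega(n)}|\Omega|/\varphi(n)\le4^{\omega(n)}|\Omega|/n.$$
Also, $g$ is constant on the cosets of $n\Z_N^d$, which have measure $n^{-d}$. Together with \eqref{nik} and Lemma \ref{kernel}, this gives
$$\|g\|_\infty^p\le\min\Big\{|\Omega|^{p/2},\ n^d,\ 4^{p\omega(n)}|\Omega|^{p-1}n^{2-p}\Big\}\|g\|_p^p .$$
Take the geometric mean of the last two entries with weights $\frac{p-2}{p+d-2}$ and $\frac d{p+d-2}$. The powers of $n$ cancel, and \eqref{oneorder} follows.

The same inclusion--exclusion shows that the projection onto all frequencies of order $n$ has norm at most $2^{\omega(n)}$ on $L^p$.

\medskip\noindent\emph{Step 2: few primes.}
Let $\mathcal P$ be the set of primes dividing $N$, and split $\Z_N^d=\prod_{\ell\in\mathcal P}G_\ell$ by the Chinese remainder theorem. For $J\subset\mathcal P$, let $y^J$ be the point $y$ with its coordinates in $J$ replaced by $0$. We claim that if $|J|\le D$ and $g$ has spectrum in an invariant set $\Omega\subset\Sigma^*$, then
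\begin{equation}\label{fewprimes}
\E_y|g(y^J)|^p\lessapprox|\Omega|^\theta\|g\|_p^p .
\end{equation}
Fix the coordinates outside $J$. The resulting function on $\prod_{\ell\in J}G_\ell$ has spectrum in an invariant set of size at most $|\Omega|$. The orders that occur are at most $2^DK$ and have all their prime factors in $J$. For every $\epsilon>0$, the number of such integers is at most
$$(2^DK)^\epsilon\prod_{\ell\in J}(1-\ell^{-\epsilon})^{-1}\le(2^DK)^\epsilon(1-2^{-\epsilon})^{-D},$$
so it is $\lessapprox1$. Split the function by order and apply Step 1 to each piece. Averaging over the fixed coordinates gives \eqref{fewprimes}.

\medskip\noindent\emph{Step 3: reduction to few primes.}
Here we use the complexity a second time, through the polynomial method familiar from Boolean function theory (see \cite{NS}). The decomposition into derivatives resembles that of \cite{KLLM}.

After a translation, $|f(0)|=\|f\|_\infty$. For $y\in\Z_N^d$ and $I\subset\mathcal P$, put
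$$c_y(I)=\sum_{J\subset I}(-1)^{|I\setminus J|}f(y^J),\qquad\text{so that}\qquad f(y^J)=\sum_{I\subset J}c_y(I).$$
A character contributes nothing to $c_y(I)$ unless every prime of $I$ divides its order. Therefore $c_y(I)=0$ for $|I|>D$. For the same reason, in the definition of $c_y(I)$ we may replace $f$ by
$$f_I=\prod_{\ell\in I}(\mathrm{Id}-\E_\ell)f,$$
where $\E_\ell$ averages over $G_\ell$. We have $\|f_I\|_p\le2^{|I|}\|f\|_p$. The spectrum of $f_I$ lies in the invariant set $\Omega_I$ of elements of $\Sigma^*$ whose order is divisible by every prime of $I$. By \eqref{fewprimes},
\begin{equation}\label{coef}
\E_y|c_y(I)|^p\lessapprox|\Omega_I|^\theta\|f\|_p^p .
\end{equation}

Fix $y$. The function $J\mapsto f(y^J)$ is a polynomial of degree at most $D$ on $\{0,1\}^{\mathcal P}$. Let $a$ run over the values of $f$ other than $f(0)$, of which there are at most $\gamma$. Then
$$J\mapsto\prod_a\big(f(y^J)-a\big)$$
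has degree at most $\gamma D$ and is nonzero at $J=\mathcal P$. Let $J_0$ index an inclusion-minimal monomial of its multilinear expansion. Then $|J_0|\le\gamma D$, and the product is nonzero at $J_0$. This forces
$$f(0)=f(y^{J_0})=\sum_{I\subset J_0}c_y(I),\qquad\text{and hence}\qquad|f(0)|^p\le2^{p\gamma D}\sum_{I\subset\mathcal P}|c_y(I)|^p .$$
Average the last inequality over $y$ and apply \eqref{coef}. Each frequency lies in at most $2^D$ of the sets $\Omega_I$, and $\theta\ge1$. So $\sum_I|\Omega_I|^\theta\le2^DK^\theta$, and $\|f\|_\infty^p\lessapprox K^\theta\|f\|_p^p$. Since $K\le\gamma|\Sigma|$, this is \eqref{mainnik}. The last assertion follows from \eqref{pigeon}.\qed

\subsection{Proof of Theorem \ref{sharp}}
For $d=1$, take $f=1_{\{0\}}$. Let $d\ge2$. Pulling a signal back from a quotient of $\Z_N^d$ preserves $|\Sigma|$, $\mu(A_1)$ and the complexity. It therefore suffices to construct combs of bounded complexity on quotients $H$ with
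$$A_1=\{0\},\qquad|\Sigma|^\theta\le C|H|,\qquad|H|\to\infty .$$
Then $|\Sigma|\to\infty$ by \eqref{trivial}.

The first two cases use the weight function of a Reed--Solomon code. Let $N$ be a large prime, and identify $H=\F_N^s$ with the polynomials $P$ of degree less than $s$. For $X\subset\F_N$ put
$$f_X(P)=\#\{t\in X:P(t)=0\}.$$
This is a sum of $|X|$ indicators of hyperplanes. Its spectrum lies in $|X|$ lines, and $\sum_Pf_X(P)=|X|N^{s-1}$. Also $f_X(0)=|X|$, while $f_X\le s-1$ elsewhere.

\medskip\noindent\emph{Case 1: $p>d$.}
Take $s=d$ and $|X|=\lceil dN^{(d-1)/(p-1)}\rceil\le N$. Then $f_X$ has complexity at most $d$, and
$$\sum_{P\ne0}f_X(P)^p\le(d-1)^{p-1}|X|N^{d-1}<|X|^p .$$
So $A_1=\{0\}$, and $|\Sigma|\le|X|N\le CN^{d/\theta}$.

\medskip\noindent\emph{Case 2: $p\le d$ is an integer.}
Take $s=p$, $X=\F_N$ and $L=3s^s$. Represent $P(0)$ in $\{0,\dots,N-1\}$ and put
$$f(P)=f_X(P)+L^{-1}\lfloor LP(0)/N\rfloor .$$
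The complexity is at most $sL$. The added term depends only on $P(0)$, so $|\Sigma|\le N^2=|H|^{1/\theta}$. The value of $f$ determines the added term. Thus each level set other than $\{0\}$ has at most $2N^s/L$ points, and mass at most $2s^sN^s/L<N^p=f(0)^p$. Again $A_1=\{0\}$.

\medskip\noindent\emph{Case 3: $p<d$ is not an integer.}
We link several primes in a chain. Write $p=s+\beta$ with $s\ge2$ an integer and $0<\beta<1$. Put
$$h=\Big\lceil\frac{\beta}{1-\beta}\Big\rceil,\qquad\lambda=\frac{h(1-\beta)}\beta\ge1 .$$
Let $B\ge2$ be a constant to be chosen, and let $q$ be large. Pick primes $\ell_0>\ell_1>\dots>\ell_h$ with $\ell_0\in(Bq^\lambda,2Bq^\lambda]$ and $\ell_1,\dots,\ell_h\in(q,2q]$, and let $N$ be their product. Since $s+1\le d$, the group
$$H=\F_{\ell_0}^s\times\prod_{i=1}^h\F_{\ell_i}^{s+1}$$
is a quotient of $\Z_N^d$. Write the $i$th coordinate of $x\in H$ as $(P_i,z_i)$, where $P_i$ is a polynomial over $\F_{\ell_i}$ of degree less than $s$, $z_i\in\F_{\ell_i}$, and $z_0=0$.

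Put $L_h=\ell_h$ and $L_i=\ell_{i+1}\lfloor\ell_i/\ell_{i+1}\rfloor$ for $i<h$, so that $\ell_i/2\le L_i\le\ell_i$. Let $t=(t_0,\dots,t_h)$ range over the integer vectors with $1\le t_i\le L_i$, and set $t_{-1}=0$. Define
$$\psi_i(x,t)=P_i(t_i)+z_i(t_i^s+t_{i-1})\in\F_{\ell_i},\qquad
f(x)=\sum_t\prod_{i=0}^h\Big(1_{\{\psi_i(x,t)=0\}}-\frac1{\ell_i}\Big).$$
Each $\psi_i$ is linear in $x$, so each $t$ contributes at most $N$ frequencies. Hence
\begin{equation}\label{chain}
|\Sigma|\le N^2,\qquad f(0)=\prod_iL_i(1-1/\ell_i)\ge4^{-h-1}N .
\end{equation}

Given $x$, cut $\{0,\dots,h\}$ into intervals, called blocks, starting a new block at each $i$ with $z_i=0$. The sum defining $f(x)$ factors over the blocks. Call a block $[a,b]$ \emph{anchored} if $P_a\ne0$, and \emph{free} otherwise.

We first bound the complexity. Let $\nu(x)$ count the $t$ with $\psi_i(x,t)=0$ for all $i$. This count also factors over the blocks.
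\begin{itemize}
\item In an anchored block, solve for $t_a,\dots,t_b$ in turn. Each has at most $s$ possible values, so the block contributes an integer between $0$ and $s^{h+1}$.
\item In a free block, $t_b$ is arbitrary. Going downwards, each $t_i$ with $a\le i<b$ is confined to one class modulo $\ell_{i+1}$. The block contributes exactly $L_b\prod_{a\le i<b}(L_i/\ell_{i+1})$.
\end{itemize}
So $\nu$ takes $O_p(1)$ values. Expanding the product expresses $f(x)$ as a fixed linear combination of the $2^{h+1}$ values of $\nu$ at the points obtained from $x$ by setting some coordinates to zero. Hence $f$ takes $O_p(1)$ values.

Next we bound the mass away from $0$. Consider a free block with $b>a$. The variable $t_a$ occurs only in $\psi_{a+1}$, which is equidistributed in $\F_{\ell_{a+1}}$ as $t_a$ varies. Summing over $t_a$ gives $f(x)=0$. A free block $\{a\}$ contributes a factor at most $\ell_a$. An anchored block contributes at most $(s+1)^{h+1}$ in absolute value, as one sees by summing over $t_b,\dots,t_a$ in turn. The coordinates of $x$ in an anchored block can be chosen in at most $\ell_a^s\prod_{a<i\le b}\ell_i^{s+1}$ ways. Therefore
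$$\sum_{x\ne0}|f(x)|^p\le C_pN^p\sum\ \prod_{[a,b]\text{ anchored}}W_{ab},\qquad
W_{ab}=\ell_a^{-\beta}\prod_{a<i\le b}\ell_i^{1-\beta}.$$
The sum on the right runs over the $O_p(1)$ block patterns with at least one anchored block, and $C_p$ does not depend on $B$.

By the choice of $\lambda$, we have $W_{0b}\le2^hB^{-\beta}$. For $a\ge1$, the choice of $h$ gives $W_{ab}\le2^hq^{(h-1)(1-\beta)-\beta}\to0$. Take $B$ large and then $q$ large. By \eqref{chain} we get $\sum_{x\ne0}|f(x)|^p<f(0)^p$, so $A_1=\{0\}$. Finally,
$$|H|=N^pW_{0h}\ge(2B)^{-\beta}N^p\ge(2B)^{-\beta}|\Sigma|^{p/2},$$
as required.\qed

\subsection{Proof of Theorem \ref{cyclic}, part (1)}
We compare the $L^p$ and $L^r$ norms of $f$ for $r$ slightly larger than $p$. Projecting onto the frequencies of order at most $M$ would lose too much, because this projection can have norm $\exp(c\log M/\log\log M)$ on $L^p$ \cite{Sl}. Instead we combine complex hypercontractivity with the maximum principle, a method used on the Hamming cube in \cite{IT,EI}.

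We need the following estimate for one prime. Its error term does not depend on the power of that prime. For the real one-level problem, see \cite{Wo}.

\begin{lemma}\label{hyper}
There are $\rho_0\in(0,1/e)$ and $C_1$, depending only on $p$, with the following property. Let $0<\sigma\le\frac1{4p}$, $\frac1r=\frac1p-\sigma$ and $\ell^{-\sigma}\le\rho_0$. Let $\rho\in\bC$ satisfy $|\rho|=\lambda\ell^{-\sigma}$ with $0\le\lambda\le1$. Let $T$ be the operator on functions on $\Z_{\ell^k}$ that multiplies the characters of order $\ell^i$ by $\rho^i$. Then, for every $k$,
$$\|T\|_{p\to r}^r\le\max\Big\{1,\ \frac{1+\lambda}2+C_1\ell^{-p'/r}\Big\}.$$
\end{lemma}

\begin{proof}
Constants $c,C$ depend only on $p$, and $\rho_0$ is chosen last. Note that $r\le4p/3$, that $\sigma\ge1/\log\ell$, and that $\ell\ge\rho_0^{-4p}$ is large.

Put $\Lambda=\|T\|_{p\to r}$. It suffices to prove the bound under the extra assumption $\Lambda\le(4/3)^\sigma$. Indeed, the bound implies $\Lambda<(4/3)^\sigma$, because $\ell$ is large. For fixed $k$ and fixed argument of $\rho$, the norm $\Lambda$ is continuous in $\lambda$ and equals $1$ at $\lambda=0$. So the assumption then holds for all $\lambda\in[0,1]$.

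Put $\tau=\ell^{-1/(2r)}$. Since $r/p=1+r\sigma$, we have $\Lambda^rv^{r/p}\le v(4v/3)^{r\sigma}$. Hence
\begin{equation}\label{slack}
\Lambda^rv^{r/p}\le\begin{cases}2\rho_0^{1/2}v,&0\le v\le\tau,\\ v-c\tau/\log\ell,&\tau<v\le2/3.\end{cases}
\end{equation}
The saving in the second line absorbs any error of size $O(\tau^2)$.

A \emph{cell} of level $j$ is a residue class modulo $\ell^j$. Let $E_j$ be the operator that averages over these cells. On a cell $Q$ of level $j$,
\begin{equation}\label{rec-T}
Tg=(1-\rho)\sum_{i<j}\rho^iE_ig+\rho^jT_Qg,
\end{equation}
where $T_Q$ is the operator $T$ on $Q\cong\Z_{\ell^{k-j}}$. With respect to the normalized measure on $Q$, it is a contraction on $L^2$. Its $L^p\to L^r$ norm is at most $\Lambda$, since functions on $\Z_{\ell^{k-j}}$ lift to $\Z_{\ell^k}$. All integrals below are with respect to $\mu$.

\smallskip\noindent\emph{Step 1: no heavy cell.}
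We show that if $\|g\|_p\le1$ and $\int_Q|g|^p\le\frac12$ for every cell of level $1$, then
\begin{equation}\label{light}
\|Tg\|_r^r\le\|g\|_p^p .
\end{equation}
Let $a=E_0g$, so $|a|\le1$. For $t\in\{p,r\}$ put
$$\Phi_t(z)=|a+z|^t-|a|^t-t|a|^{t-2}\operatorname{Re}(\bar az).$$
Taylor's formula and the mean value theorem give the standard estimates
\begin{equation}\label{taylor}
\Phi_t(z)\asymp|a|^{t-2}|z|^2+|z|^t,\qquad\big|\Phi_t(z)-|z|^t\big|\le C\big(|a||z|^{t-1}+|a|^t\big).
\end{equation}
The functions $w=g-a$ and $z=Tg-a$ have mean zero. Thus $\|g\|_p^p=|a|^p+\int\Phi_p(w)$ and $\|Tg\|_r^r=|a|^r+\int\Phi_r(z)$. It is enough to show that $\int_Q\Phi_r(z)\le\int_Q\Phi_p(w)$ for each cell $Q$ of level $1$.

Put $v=\int_Q|w|^p\le(2^{-1/p}+\ell^{-1/p})^p\le\frac23$. By \eqref{rec-T}, $z=\rho T_Qw$ on $Q$. Hence
$$\int_Q|z|^2\le\rho_0^2\int_Q|w|^2,\qquad\int_Q|z|^r\le\Lambda^rv^{r/p}.$$
If $v\le\tau$, then \eqref{slack} and the first estimate in \eqref{taylor} give $\int_Q\Phi_r(z)\le C\rho_0^{1/2}\int_Q\Phi_p(w)$, which suffices. If $v>\tau$, the second estimate in \eqref{taylor} and H\"older's inequality give
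$$\int_Q\Phi_r(z)\le\Lambda^rv^{r/p}+C\tau^2,\qquad\int_Q\Phi_p(w)\ge v-C\tau^2,$$
and \eqref{slack} again suffices. This proves \eqref{light}. The same argument applies to each $T_Q$, and \eqref{light} is trivial when $Q$ is a single point.

\smallskip\noindent\emph{Step 2: the general case.}
Let $\|g\|_p=1$, and let $Q$ be the smallest cell with $\int_Q|g|^p>\frac12$. Let $j$ be its level, and write $\int_Q|g|^p=1-u$. If $j=0$, Step 1 applies, so assume $j\ge1$. Step 1, applied to $\ell^{-j/p}g$ on $Q$, gives
$$\int_Q|\rho^jT_Qg|^r\le\lambda^{jr}(1-u)\le\lambda(1-u).$$
Put $g'=1_Qg$ and $g''=g-g'$, and let $i<j$. The function $E_ig'$ is supported on one cell of level $i$. By H\"older's inequality, $|E_ig'|\le\ell^{i-j/p'}$ and $|E_ig''|\le\ell^{i/p}u^{1/p}$. It follows that
$$\|\rho^iE_ig'\|_r\le\ell^{-(j-i)/p'},\qquad
\|1_Q\rho^iE_ig\|_r\le\ell^{-(j-i)/r}\big(u^{1/p}+\ell^{-1/p'}\big).$$
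On $Q$ we use \eqref{rec-T}. Outside $Q$ we use $Tg=Tg''+(1-\rho)\sum_{i<j}\rho^iE_ig'$. Summing the geometric series, we obtain
$$\|Tg\|_r^r\le\lambda(1-u)+C\ell^{-1/r}\big(u^{1/p}+\ell^{-1/p'}\big)+\big(\Lambda u^{1/p}+C\ell^{-1/p'}\big)^r .$$
If $u>\tau$, this is at most $1-u+\Lambda^ru^{r/p}+C\tau^2\le1$, by \eqref{slack}.

If $u\le\tau$, each of the last two terms is at most $u/2+C\ell^{-p'/r}$. For the first of them, use Young's inequality and $1/r+1/p'\ge p'/r$. For the second, use \eqref{slack} and $r/p'\ge p'/r$. Since $u<\frac12$, we have $\lambda(1-u)+u\le(1+\lambda)/2$, and the lemma follows.
\end{proof}

We now prove part (1). Put $\alpha=1/(p-1)$, so that $1-\alpha=\frac{p-2}{p-1}$. By \eqref{trivial}, we may assume that $|\Sigma|$ is large in terms of $p$ and $\gamma$. By Lemma \ref{galois}, the order $n$ of any element of $\Sigma$ satisfies $\omega(n)!\le\varphi(n)\le\gamma|\Sigma|$. Therefore
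$$n\le(\omega(n)+1)\varphi(n)\le|\Sigma|\log^2|\Sigma|=:e^Y .$$
The signal is periodic modulo the least common multiple of these orders, so we may take $N$ to be that multiple. Then every prime power dividing $N$ is at most $e^Y$.

Let $f_n$ be the part of $f$ with frequencies of order $n$, and put $T_\zeta f=\sum_nn^{-\zeta}f_n$. The operator $T_\zeta$ is the tensor product, over the primes $\ell\mid N$, of the operators of Lemma \ref{hyper} with $\rho=\ell^{-\zeta}$. Choose
$$Z=Y^{(1-\alpha)/2},\qquad\sigma=\frac{\log(1/\rho_0)}{\log Z}\asymp\frac1{\log Y},\qquad\frac1r=\frac1p-\sigma .$$
Since $p'/r=\alpha-p'\sigma$, we have $C_1\ell^{-p'/r}\le C_2\min\{\ell,Y\}^{-\alpha}$. Define $\kappa$ by $Y^{-\kappa}=1-2C_2Y^{-\alpha}$, so that $0<\kappa\le CY^{-\alpha}/\log Y$.

On the line $\operatorname{Re}\zeta=\sigma+\kappa$, the $L^p\to L^r$ norm of the factor at $\ell$ is bounded as follows.
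\begin{itemize}
\item If $\ell>Y$, it is at most $1$, by the lemma with $\lambda=\ell^{-\kappa}$.
\item If $Z\le\ell\le Y$, it is at most $1+C_2\ell^{-\alpha}$, again by the lemma.
\item If $\ell<Z$, it is at most $CY$. Indeed, there are $O(Y)$ levels, and $\|E_i-E_{i-1}\|_{p\to r}\le2\ell^{i\sigma}$.
\end{itemize}
Since $p\le r$, Minkowski's inequality bounds the norm of a tensor product by the product of the norms. By Chebyshev's estimate $\sum_{\ell\le Y}\ell^{-\alpha}\le CY^{1-\alpha}/\log Y$, we get
$$\|T_\zeta\|_{p\to r}\le\exp\big(CY^{1-\alpha}/\log Y\big)\qquad(\operatorname{Re}\zeta=\sigma+\kappa).$$
(A similar Euler product occurs in the lower bound of \cite{KMSZ} for the Ionescu--Wainger theorem.)

The entire function $e^{Y\zeta}T_\zeta f=\sum_n(e^Y/n)^\zeta f_n$ is bounded on the half-plane $\operatorname{Re}\zeta\le\sigma+\kappa$. The Phragm\'en--Lindel\"of principle, applied at $\zeta=0$, gives
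$$\|f\|_r\le\exp\big(\sigma Y+CY^{1-\alpha}/\log Y\big)\|f\|_p .$$
On the other hand, \eqref{pigeon} and H\"older's inequality give $\|f\|_p\le\gamma^{1/p}\mu(A_1)^\sigma\|f\|_r$. Combining the two and raising to the power $1/\sigma$, we find
$$\mu(A_1)\ge\exp\big(-Y-CY^{1-\alpha}-C\log\gamma\,\log Y\big).$$
Since $Y=\log|\Sigma|+2\log\log|\Sigma|$, this proves part (1).\qed

\subsection{Proof of Theorem \ref{cyclic}, part (2)}
The signal is a spike at $0$ plus the indicator of a set chosen to cancel most of its Fourier coefficients.

Keep $\alpha=1/(p-1)$. Let $q$ be large, and let $n\asymp q/\log q$ be the number of primes in $(q,2q]$. Let $b$ be the least power of $2$ with $b^{p-1}\ge6q$. Put
$$t=\lceil p\rceil,\qquad j=\lfloor n/b\rfloor,\qquad k=\Big\lfloor\frac j{2pt\log_2b}\Big\rfloor\asymp\frac{q^{1-\alpha}}{\log^2q},\qquad R=b^{j-tk}.$$
Note that $2tk\le j\le b^t$. Arrange $jb$ of these primes in an array $\ell_{a,c}$, with rows $a\in\{1,\dots,j\}$ and columns $c\in\F_b$. Let $N$ be their product, so that $\log N\asymp q$.

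The polynomial $P(w)=\binom{w-1}{j-k-1}$ has degree $j-k-1$. It vanishes at the integers $1\le w<j-k$, and $P(0)=\pm1$. For integers $j-k\le w\le j$ it is a positive integer, and
\begin{equation}\label{room}
RP(w)\le R\,j^{\,w-j+k}\le b^{\,j-t(j-w)}\le b^w .
\end{equation}

We use the standard orthogonal arrays obtained from traces of polynomials. Fix distinct $\xi_1,\dots,\xi_j\in\F_{b^t}$. For a set $S$ of at least $j-k$ rows, let
$$V_S=\big\{(\operatorname{Tr}F(\xi_a))_{a\in S}:F\in\F_{b^t}[X],\ \deg F<k\big\}\subset\F_b^S,$$
where $\operatorname{Tr}$ is the trace to $\F_b$. By interpolation, any $k$ coordinates are uniformly distributed on each coset of the subspace $V_S$. Since $\dim V_S\le tk\le j-tk$, its size divides $R$. By \eqref{room}, we can choose a union $\mathcal C_S$ of cosets of $V_S$ with
$$|\mathcal C_S|=RP(|S|).$$
Identify a word $(c_a)_{a\in S}$ with the set of primes $\{\ell_{a,c_a}:a\in S\}$.

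For $x\in\Z_N$, let $U(x)$ be the set of primes of the array that do not divide $x$. Let $B$ be the set of $x$ such that $U(x)$ belongs to some $\mathcal C_S$, and define
$$f=RP(0)\,1_{\{0\}}+1_B .$$
This is a Dirac comb of complexity $2$. By the choice of $b$ and $k$,
$$|B|\le(1+2qb)^j\le(3qb)^j\le2^{-j}b^{pj}<2^{-j/2}b^{pj}\le R^p .$$
Hence $A_1=\{0\}$.

It remains to bound the spectrum. Write $f(x)=\phi(U(x))$. By the Chinese remainder theorem,
$$N\widehat f(m)=\sum_U\phi(U)\prod_{\ell\in U}\big(\ell\,1_{\ell\mid m}-1\big)
=\sum_W\prod_{\ell\in W}(-\ell)\sum_{U\supset W}(-1)^{|U|}\phi(U),$$
where $W$ runs over the sets of primes of the array that divide $m$. We claim that the inner sum vanishes when $|W|\le k$. This is clear if $W$ has two primes in one row. Otherwise let $S_0$ be the set of rows that $W$ meets. By uniform distribution, the inner sum equals
$$Rb^{-|W|}\sum_{S\supset S_0}(-1)^{|S|}P(|S|).$$
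This is a multiple of a finite difference of $P$ of order $j-|W|>\deg P$, so it is zero.

Thus every $m\in\Sigma$ is divisible by at least $k+1$ primes of the array. Since $n\le q$,
$$|A_1|\cdot|\Sigma|\le N\binom n{k+1}q^{-k-1}\le\frac N{(k+1)!}\le N\exp\Big(-c\,\frac{q^{1-\alpha}}{\log q}\Big).$$
By \eqref{trivial}, $\log|\Sigma|\asymp\log N\asymp q$, and part (2) follows.\qed

\subsection{Proof of Corollary \ref{rec}}
As in \cite{G}, the difference $f-g$ has complexity at most $\gamma^2+2\gamma$, and its spectrum lies in $S$. By \eqref{pigeon}, $\|f-g\|_p^p\le2^p\gamma|a_1|^p|A_1|N^{-d}$. Now apply \eqref{mainnik}. For sharpness, take $f$ from Theorem \ref{sharp}, $g=-f$ and $S=\Sigma$.\qed

\end{document}
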